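\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf T}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bfseries Superlinear convergence of the Sinkhorn algorithm\\ with adaptive overrelaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a rule for relaxing the scaling vectors in the Sinkhorn algorithm that needs no spectral information and no additional matrix-vector products. It consists of an exact scalar line search with occasional restarts. For positive matrices the resulting method converges globally and superlinearly. If the Birkhoff contraction ratio is at most $\Lambda<1$, then the error after $\ell\ge\ell_0(\Lambda)$ sweeps is at most $(C_\Lambda/\ell)^\ell$, for all dimensions, marginals and starting points. Up to the value of $C_\Lambda$, no deterministic or randomized algorithm that accesses the matrix through the same number of products does better in the worst case over this class.
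\end{abstract}

\section{Introduction and statement of result}

Entropic optimal transport is computed by scaling a matrix~\cite{Cuturi}. The data are $K\in\R_+^{m\times n}$ and probability vectors $a\in\R^m_+$, $b\in\R^n_+$, where $\R_+$ denotes the positive reals and $m,n\ge2$. One looks for positive vectors with
\begin{equation}\label{eq:problem}
u\circ Kv=a,\qquad v\circ K^\T u=b .
\end{equation}
The product $\circ$, as well as quotients, powers and logarithms of vectors, are taken entrywise. A solution $(u^*,v^*)$ exists and is unique up to rescaling~\cite{Sinkhorn}. We therefore measure errors in the Hilbert metric,
\[
d_H(x,y)=\log\max_{i,j}\frac{x_iy_j}{x_jy_i},\qquad \err(u,v)=\max\{d_H(u,u^*),d_H(v,v^*)\}.
\]

A sweep of the Sinkhorn algorithm consists of the updates $u\leftarrow a/Kv$ and $v\leftarrow b/K^\T u$, and costs two matrix-vector products. The algorithm converges globally at the linear rate $\Lambda(K)^2$ per sweep~\cite{FL}, where
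\[
\Lambda(K)=\frac{\sqrt{\eta(K)}-1}{\sqrt{\eta(K)}+1},\qquad \eta(K)=\max_{i,i',j,j'}\frac{K_{ij}K_{i'j'}}{K_{ij'}K_{i'j}} .
\]
Let $P_*=\diag(u^*)K\diag(v^*)$, and let $1=\sigma_0>\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\diag(a)^{-1/2}P_*\diag(b)^{-1/2}$, continued by zeros. The asymptotic rate is $\vartheta^2$ with $\vartheta=\sigma_1$; see~\cite{Knight}.

Overrelaxation~\cite{Thibault,Peyre} replaces the first update by $u\leftarrow u^{1-\omega}\circ(a/Kv)^\omega$, and the second one likewise. The best local rate attainable with a constant parameter $\omega$ is Young's rate~\cite{Thibault}
\[
\rho^{\rm opt}=\frac{1-\sqrt{1-\vartheta^2}}{1+\sqrt{1-\vartheta^2}} .
\]
Lehmann, von Renesse, Sambale and Uschmajew~\cite{LRSU} seek a choice of $\omega$ that preserves global convergence, is nearly optimal, and costs nothing. They prove global convergence with a strictly better local rate for a small a priori interval of parameters, provided $K$ has full rank. To come close to $\rho^{\rm opt}$ they use heuristic estimates of $\vartheta$.

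We show that all three aims can be met, and that the best achievable convergence is much faster than Young's rate: it is factorial. The method relaxes the scaling vectors themselves instead of their logarithms. This changes nothing to first order, but it makes the effect of every possible $\omega$ known at no extra cost.

To describe the method, let $S(v)$ and $S(u)$ be the vectors $a/Kv$ and $b/K^\T u$, normalized to sum one. Each vector is understood to belong to either the row side or the column side, also when $m=n$. The two semi-dual objectives
\[
F(v)=a^\T\log\frac{Kv}{a}-b^\T\log v,\qquad F(u)=b^\T\log\frac{K^\T u}{b}-a^\T\log u
\]
are scale invariant and attain the same minimum $F_*$ at $v^*$ and $u^*$. We count half sweeps, called \emph{steps}. Starting from a probability vector $x_0\in\R^n_+$, step $k\ge1$ computes
\begin{equation}\label{eq:method}
\tilde x_k=S(x_{k-1}),\qquad D_k=F(x_{k-1})-F(\tilde x_k),\qquad x_k=(1-\omega_k)\,x_{k-2}+\omega_k\,\tilde x_k .
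\end{equation}
The parameter is chosen as follows.
\begin{itemize}
\item Step $1$ is a \emph{restart}. If $s$ is the latest restart, then step $k\ge s+2$ is a restart when $D_k\le D_s^{4/3}$. At a restart $s$ we take $\omega_s=\omega_{s+1}=1$.
\item In all other steps, $\omega_k$ is the first stationary point of $\psi(\omega)=F((1-\omega)x_{k-2}+\omega\tilde x_k)$ that is reached by moving downhill from $\omega=1$.
\end{itemize}
The function $\psi$ tends to infinity as its vector argument approaches the boundary of the simplex. Hence $\omega_k$ exists, $x_k$ is positive, and $F(x_k)\le F(\tilde x_k)$. The steps from one restart up to, but excluding, the next form a \emph{cycle}. If $D_k=0$, the solution has been found and we stop.

Step $k$ needs a single product, that of $\tilde x_k$ with $K$ or $K^\T$. The product with $(1-\omega)x_{k-2}+\omega\tilde x_k$ then follows by linearity, so each evaluation of $\psi$ or $\psi'$ takes $O(m+n)$ operations. After $2\ell$ products, which is the cost of $\ell$ ordinary sweeps, the method returns $(u_\ell,v_\ell)=(\tilde x_{2\ell-1},\tilde x_{2\ell})$. We assume exact arithmetic and an exact scalar line search.

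\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$, and for each $0<\Lambda<1$ a number $\ell_0(\Lambda)$, such that the following holds for all $\ell\ge\ell_0(\Lambda)$.
\begin{enumerate}
\item[(a)] For all $m,n,a,b$, every positive $K$ with $\Lambda(K)\le\Lambda$, and every starting point, the method~\eqref{eq:method} satisfies
\[
\err(u_\ell,v_\ell)\le\left(\frac{C\Lambda^2}{(1-\Lambda^2)\,\ell}\right)^{\ell}.
\]
\item[(b)] Consider any randomized algorithm that knows $a$ and $b$ and accesses $K$ only through $2\ell$ adaptively chosen products with $K$ or $K^\T$. There is an instance with $m=n=16(\ell+1)$ and $\Lambda(K)\le\Lambda$ on which, with probability at least $3/4$, its output has error greater than $(c\Lambda^2/\ell)^\ell$.
\end{enumerate}
\end{theorem}

Thus, for fixed $\Lambda$ and $\delta\to0$, the number of products that is necessary and sufficient in the worst case to reach error $\delta$ is
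\[
(2+o(1))\,\frac{\log(1/\delta)}{\log\log(1/\delta)},
\]
and overrelaxation attains it, including the leading constant. Part~(a) rests on Theorem~\ref{thm:cycle}, a nonasymptotic estimate for a single instance. It says that within a cycle the rule is as good as the best polynomial acceleration of the linearized iteration, up to a factor three and a term of higher order. Section~\ref{sec:examples} deduces better bounds for Gaussian kernels and for kernels of low rank. It also shows that the rule achieves Young's square-root speed-up without knowing $\vartheta$, once the residual is polynomially small in $1-\vartheta^2$ and the smallest marginal weight.

Theorem~\ref{thm:main} concerns high precision. Our $\ell_0(\Lambda)$ is very large when $\Lambda$ is close to one, and for the initial phase we prove only the rate $\Lambda(K)^2$ of the standard method. We also leave open the factor $1-\Lambda^2$ between the two bounds.

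The recent guarantees for Sinkhorn's algorithm and its momentum variants in~\cite{ChenXu,Gao,He} are at best linear rates. Newton methods with inner Krylov iterations~\cite{KnightRuiz,Brauer} and nonlinear conjugate gradients~\cite{Kemertas} have been applied to~\eqref{eq:problem} as well. We know of no published dimension-independent bound of order $o(\log(1/\delta))$ for their total number of products, nor of a published lower bound like~(b) for matrix scaling.

Several ingredients have classical origins. Reid~\cite{Reid} observed that for two-block linear systems, conjugate gradients reduce to alternating half steps with variable parameters. Their superlinear convergence for compact perturbations of the identity is analyzed in~\cite{Winther}, and the need for restarts in~\cite{Powell}. Lemma~\ref{lem:cg} adapts ideas from the rounding error analysis of the Lanczos process~\cite{Paige,Greenbaum,Knizhnerman}. Stored products are used for cheap line searches in~\cite{SESOP}, and affine relaxation appears for operator scaling in~\cite{SU}. The lower bound uses the hidden random matrix technique of~\cite{Simchowitz,Braverman}; see~\cite{DEM} for its current state for linear systems.

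Section~\ref{sec:coordinates} introduces coordinates relative to the solution and collects global estimates. The main results are proved in Section~\ref{sec:main}.

\section{Formulation in relative coordinates}\label{sec:coordinates}

Throughout we write
\[
\kappa=\frac1{1-\vartheta^2},\qquad \mu=\min_{i,j}\{a_i,b_j\},\qquad \eta=\eta(K).
\]
For a vector on the row or column side, $\E$ denotes its mean with respect to $a$ or $b$, respectively, and $x^*$ denotes the solution vector on the side of $x$. Let $A$ be the conditional expectation under $P_*$. That is, $Ay=P_*y/a$ for $y$ on the column side and $Ay=P_*^\T y/b$ for $y$ on the row side. In terms of $\xi=x/x^*$, the map $S$ sends $\xi$ to a multiple of $1/A\xi$, and
\begin{equation}\label{eq:phi}
\phi(x)\coloneqq F(x)-F_*=\E\log A\xi-\E\log\xi .
\end{equation}
We abbreviate $\phi_k=\phi(x_k)$ and $D(x)=\phi(x)-\phi(S(x))$, so that $D_k=D(x_{k-1})\le\phi_{k-1}$.

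We use the following classical result; see~\cite{EN}.

\begin{theorem*}[Birkhoff--Hopf]
For positive $K,v,v'$ one has $d_H(Kv,Kv')\le\Lambda(K)\,d_H(v,v')$. The same holds for $K^\T$.
\end{theorem*}

Linearizing at the solution shows that $\vartheta\le\Lambda(K)$ for all marginals. Note also that $d_H(Kv,Kv')\le\log\eta$ and $1/(1-\Lambda(K)^2)\le\sqrt\eta$. Part~(i) of the next lemma is a Hessian comparison of the kind used in~\cite{Leger,ChenXu}.

\begin{lemma}\label{lem:global}
Let $x$ be a positive vector and $x'=S(x)$.
\begin{enumerate}
\item[(i)] $\phi(x')\le\Lambda(K)^2\phi(x)$. Equivalently, $\phi(x)\le D(x)/(1-\Lambda(K)^2)$.
\item[(ii)] $\phi(x')\le\log\eta$ and $d_H(x',x'^*)\le\eta\sqrt{2\phi(x)}$.
\item[(iii)] If $9\kappa\sqrt{D(x)}<\mu$, then $\phi(x)\le6\kappa D(x)/\mu$, and every $y$ with $\phi(y)\le\phi(x)$ satisfies $d_H(y,y^*)\le9\kappa\sqrt{D(x)}/\mu$.
\end{enumerate}
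\end{lemma}

\begin{proof}
By symmetry let $x$ be on the column side. Let $b^0$ be the vector of column sums of $\diag(a/Kx)K\diag(x)$. The function $F$ is convex in $\log x$ with gradient $b^0-b$. Inserting the definitions gives $D(x)=\KL(b\|b^0)$, the Kullback--Leibler divergence.

(i) Put $w=b-b^0$ and $b^t=b^0+tw$. Let $v_t$ and $P_t$ be the column scaling and the scaled matrix for the marginals $(a,b^t)$. Modulo scaling, $v_t$ is a smooth path from $x$ to $v^*$, by the implicit function theorem. Normalize it so that $g=\frac{d}{dt}\log v_t$ has mean zero under $b^t$. Differentiating the column sums gives
\[
w=\big(\diag(b^t)-P_t^\T\diag(a)^{-1}P_t\big)g,\qquad\text{hence}\quad w^\T g\ge(1-\Lambda(K)^2)\sum_jb^t_jg_j^2 .
\]
By the Cauchy--Schwarz inequality, $(1-\Lambda(K)^2)\,w^\T g\le\sum_jw_j^2/b^t_j$. Since $\frac d{dt}F(v_t)=-(1-t)w^\T g$, we obtain
\[
(1-\Lambda(K)^2)\,\phi(x)\le\int_0^1(1-t)\sum_j\frac{w_j^2}{b_j^t}\,dt=\KL(b\|b^0).
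\]

(ii) By~\eqref{eq:phi}, $\phi(x')\le d_H(x',x'^*)\le\log\eta$. Let $p_i$ be the $i$th row of $P_*$ divided by $a_i$, and let $q_i=p_i\circ\xi/(A\xi)_i$. Then $\phi(x)=\sum_ia_i\KL(p_i\|q_i)$. By Pinsker's inequality there is an index $i_0$ such that $p_{i_0}$ and $q_{i_0}$ have total variation distance at most $\sqrt{\phi(x)/2}$. For any $i$, the vector $h=p_i/p_{i_0}$ satisfies
\[
\max h\le\eta\min h,\qquad p_{i_0}^\T h=1,\qquad q_{i_0}^\T h=(A\xi)_i/(A\xi)_{i_0}.
\]
Both means are at least $\min h$, and they differ by at most $(\eta-1)\sqrt{\phi(x)/2}\,\min h$. Hence $|\log((A\xi)_i/(A\xi)_{i_0})|\le\eta\sqrt{\phi(x)/2}$ for all $i$, which proves the claim.

(iii) Let $g=\log\xi$ and $R=d_H(x,x^*)=\max g-\min g$. Suppose first that $R\le1$. For $0\le t\le1$, the probability vector proportional to $p_i\circ e^{tg}$ is at least $p_i/e$. Taylor's formula therefore gives $\log(p_i^\T e^g)-p_i^\T g\ge\Var_{p_i}(g)/(2e)$. Averaging over $i$ yields $\phi(x)\ge\Var_b(g)/(2e\kappa)\ge\mu R^2/(4e\kappa)$. By convexity and Pinsker's inequality, we obtain for arbitrary $R$
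\[
\frac{\mu}{11\kappa}\min\{R,R^2\}\le\phi(x)\le(b^0-b)^\T g\le R\sqrt{D(x)/2}.
\]
Under the assumption this implies $R\le8\kappa\sqrt{D(x)}/\mu$, and then $\phi(x)\le6\kappa D(x)/\mu$. The last claim follows from the left inequality applied to $y$.
\end{proof}

The Birkhoff--Hopf theorem bounds $\sigma_1$. Superlinear convergence needs a bound on all singular values together.

\begin{lemma}\label{lem:trace}
If $\Lambda(K)\le\Lambda$, then $\sum_{i\ge1}\sigma_i^2\le6\lambda$ for all marginals, where $\lambda=\Lambda^2/(1-\Lambda^2)$.
\end{lemma}

\begin{proof}
Let $w_{ij}=(P_*)_{ij}/(a_ib_j)$, and draw $i,i'\sim a$ and $j,j'\sim b$ independently. Averaging $w_{ij}$ over either index gives one, and $\Theta\coloneqq\sum_{l\ge0}\sigma_l^2=\E w_{ij}^2$. Put $X=w_{ij}w_{i'j'}$ and $Y=w_{ij'}w_{i'j}$. Then $\E X^2=\E Y^2=\Theta^2$.

We have $2\sqrt{XY}\le w_{ij}w_{ij'}+w_{i'j'}w_{i'j}$. Averaging first over $i'$ and then over $j'$ shows that $\E[Xw_{ij}w_{ij'}]=\Theta$, and the second term is symmetric to the first. Thus $\E[X\sqrt{XY}]\le\Theta$, and likewise $\E[Y\sqrt{XY}]\le\Theta$.

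Since $\eta^{-1}\le X/Y\le\eta$, the number $t=(X+Y)/(2\sqrt{XY})$ lies in $[1,1+2\lambda]$. Therefore
\[
\frac{X^2+Y^2}{(X+Y)\sqrt{XY}}=2t-\frac1t\le3t-2\le1+6\lambda .
\]
Multiplying by the denominator and taking expectations gives $2\Theta^2\le2\Theta(1+6\lambda)$.
\end{proof}

We turn to the linearization. The \emph{coordinate} of a positive vector $x$ is the mean-zero vector $z=\xi/\E\xi-1$. If $d_H(x,x^*)\le1$, then $\|z\|_\infty\le2d_H(x,x^*)$. Let $\mathcal H$ be the orthogonal sum of the mean-zero subspaces of $L^2(a)$ and $L^2(b)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The operator $B=-A$ on $\mathcal H$ interchanges the two summands. It is self-adjoint, and its eigenvalues are among the $\pm\sigma_i$, $i\ge1$. The \emph{energy} inner product and its norm satisfy
\[
\ip yz=(y,z)-(By,Bz),\qquad |z|^2\le\|z\|^2\le\kappa|z|^2 .
\]
In this inner product, too, the summands are orthogonal and $B$ is self-adjoint with norm $\vartheta$.

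In coordinates, $\phi$ becomes $\varphi(z)=\E\log(1+Az)-\E\log(1+z)$. Let $\|z\|_\infty\le r\le1/4$, let $\tilde z$ be the coordinate of $S(x)$, and let $d\in\mathcal H$ be on the side of $z$. Then
\begin{gather}
\big|\varphi(z)-\tfrac12|z|^2\big|\le\kappa r|z|^2,\qquad \big|\varphi'(z)d-\ip zd\big|\le3\kappa r|z||d|,\label{eq:taylor}\\
|\tilde z-Bz|\le2\sqrt\kappa\,r|z|,\qquad \|\tilde z\|_\infty\le3r.\label{eq:step}
\end{gather}
Indeed, \eqref{eq:taylor} follows from $|\log(1+t)-t+t^2/2|\le\frac49rt^2$ for $|t|\le r$ and from $1/(1+t)=1-t+t^2/(1+t)$. For~\eqref{eq:step} put $w=(Az)^2/(1+Az)\ge0$. Then $\tilde z-Bz=(w-\E w+Az\,\E w)/(1+\E w)$, where $\|w\|\le\frac43r\|z\|$ and $\E w\le\frac43r^2$. Moreover $1+\tilde z$ lies between $(1-r)/(1+r)$ and its reciprocal.

To leading order, the line search thus picks the point of least energy on the line through the previous coordinate on the same side and $B$ times the latest coordinate. Without higher-order terms this would be a conjugate gradient iteration. The main task is to show that these terms do little harm during a cycle.

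\section{Main results}\label{sec:main}

On the linearized problem, one plain step followed by $2j-1$ steps with arbitrary relaxation parameters maps an error $z$ to $q(B^2)z$, where $q$ is a polynomial of degree at most $j$ with $q(1)=1$. We compare the nonlinear method with all such polynomials at once.

\begin{theorem}\label{thm:cycle}
Let $s$ be a restart, and suppose that step $s+2j$ lies in its cycle, where $j\ge1$. For every real polynomial $q$ of degree at most $j$ with $q(1)=1$,
\[
\phi_{s+2j}\le\Big(3\max_{i\ge1}q(\sigma_i^2)^2+C\kappa^4j^5\,\Gamma_j\,\|q\|^2\sqrt{D_s}\Big)\,\phi_s .
\]
Here $\|q\|=\max_{[0,1]}|q|$, $\Gamma_j=\min\{\kappa/\mu,\ \eta^2(27\kappa)^{2j}\}$, and $C$ is an absolute constant.
\end{theorem}

The proof uses two lemmas. The first is pure linear algebra. It assumes only an approximate three-term recurrence whose coefficients are determined by the norms of the vectors.

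\begin{lemma}\label{lem:cg}
Let $z_0,\dots,z_k\in\mathcal H$, $k\ge1$, lie alternately in the two summands. Put $\nu_i=|z_i|^2$, and assume $\Delta_i\coloneqq\nu_{i-1}-\nu_i\ge\nu_{i-1}/(2\kappa)>0$ for $1\le i\le k$. Let $\alpha_0=1$ and $\alpha_i=\Delta_i/(\Delta_i+\Delta_{i+1})$ for $0<i<k$. Assume that for some $\epsilon\le1$,
\[
f_i\coloneqq Bz_i-\alpha_iz_{i+1}-(1-\alpha_i)z_{i-1}\quad\text{satisfies}\quad|f_i|\le\epsilon|z_i|,\qquad0\le i<k .
\]
Let $p$ be a polynomial of degree at most $k$ with $p(1)=1$ and $p(-t)=(-1)^kp(t)$, and let $\|p\|=\max_{[-1,1]}|p|$. Then
\[
\nu_k\le2|p(B)z_0|^2+24\kappa k^5\epsilon\,\|p\|^2\nu_0 .
\]
\end{lemma}

\begin{proof}
Matrices are indexed by $0,\dots,k$. Put $\alpha_k=0$, and let $T$ be the stochastic tridiagonal matrix with $T_{i,i+1}=\alpha_i$ and $T_{i,i-1}=1-\alpha_i$. Let $\pi_i=1/\Delta_i+1/\Delta_{i+1}$, where the terms $1/\Delta_0$ and $1/\Delta_{k+1}$ are omitted, and let $W=\diag(\sqrt{\pi_i})$. Then $\pi_iT_{i,i+1}=\pi_{i+1}T_{i+1,i}=1/\Delta_{i+1}$. Hence $J=WTW^{-1}$ is symmetric, with spectrum in $[-1,1]$. Moreover,
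\begin{equation}\label{eq:weights}
1/\pi_0\le\nu_0,\qquad\pi_i\nu_i\le4\kappa\quad(i<k),\qquad\alpha_i\nu_{i+1}+(1-\alpha_i)\nu_{i-1}=\nu_i\quad(0<i<k).
\end{equation}

Write $Y'$ for a matrix $Y$ with its last column replaced by zero, $\|\cdot\|_F$ for the Frobenius norm, and $e_0$ for the first unit vector. For every self-adjoint $H$ with spectrum in $[-1,1]$ and every $X$ of matching size,
\begin{equation}\label{eq:commutator}
|p(H)Xe_0-Xp(J)e_0|\le k^2\|p\|\,\|(HX-XJ)'\|_F .
\end{equation}
To see this, let $p(t)=\sum_lp_lt^l$ and $\mathcal L(Y)=\sum_{i+l<k}p_{i+l+1}H^iYJ^l$. Then $p(H)X-Xp(J)=\mathcal L(HX-XJ)$. In eigenbases of $H$ and $J$, the map $\mathcal L$ multiplies the entries of $Y$ by divided differences of $p$. These are at most $k^2\|p\|$ in modulus by Markov's inequality for polynomials. Finally, $\mathcal L(Y)e_0=\mathcal L(Y')e_0$, because the last entry of $J^le_0$ vanishes for $l<k$.

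Let $y=p(J)e_0$ and $c=Wy/\sqrt{\pi_0}$. Then $|y|\le\|p\|$ and $c^\T=e_0^\T p(T)$. So the entries of $c$ sum to $p(1)=1$, and $c_i=0$ unless $k-i$ is even. Let $Z$ have the columns $z_i$, and let $Q=ZW$. For $i<k$, column $i$ of $BQ-QJ$ is $\sqrt{\pi_i}f_i$. Thus \eqref{eq:weights} and~\eqref{eq:commutator} give
\begin{equation}\label{eq:Zc}
|p(B)z_0-Zc|^2\le4\kappa k^5\epsilon^2\|p\|^2\nu_0 .
\end{equation}

It remains to bound $|Zc|^2$ from below. Let $G_{il}=\ip{z_i}{z_l}$. Let $N_{il}=\nu_{\max(i,l)}$ if $i-l$ is even, and $N_{il}=0$ otherwise. Then $G-N=R+R^\T$ with $R$ strictly upper triangular, and $R_{il}=0$ if $i-l$ is odd. Furthermore,
\[
c^\T Nc=\nu_k+\sum_{l=1}^k\Delta_l\Big(\sum_{i<l}c_i\Big)^2\ge\nu_k .
\]
Consider the entry $(i,l)$ of $TR-RT^\T$ for $l<k$. It vanishes if $i\ge l$. If $i<l$, it involves only entries of $R$ on or above the diagonal, where $R=G-N$. The entry $(i,l)$ of $TN-NT^\T$ is then zero by the last identity in~\eqref{eq:weights}. Hence, for $i<l<k$,
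\[
(TR-RT^\T)_{il}=(TG-GT^\T)_{il}=\ip{z_i}{f_l}-\ip{f_i}{z_l}.
\]
Put $\hat R=WRW$. Then $J\hat R-\hat RJ=W(TR-RT^\T)W$, and~\eqref{eq:weights} gives $\|(J\hat R-\hat RJ)'\|_F\le8\kappa k\epsilon$. Since $\hat Re_0=0$, inequality~\eqref{eq:commutator} with $H=J$ yields $|\hat Ry|\le8\kappa k^3\epsilon\|p\|$. Consequently
\[
|Zc|^2=c^\T Nc+\frac{2}{\pi_0}\,y^\T\hat Ry\ge\nu_k-16\kappa k^3\epsilon\|p\|^2\nu_0 .
\]
Together with~\eqref{eq:Zc} this proves the lemma.
\end{proof}

The second lemma verifies these assumptions for the nonlinear iteration. In it, $O(\cdot)$ hides absolute constants.

\begin{lemma}\label{lem:local}
There is an absolute constant $c_0>0$ with the following property. Let $s$ be a restart, let step $s+k$ lie in its cycle, and let $z_i$ be the coordinate of $x_{s+i}$. Suppose that $\|z_i\|_\infty\le r\le c_0\kappa^{-3}$ for $0\le i\le k$.
\begin{enumerate}
\item[(i)] If $k\ge1$, then the assumptions of Lemma~\ref{lem:cg} hold with $\epsilon=O(\kappa^3r)\le1$.
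\item[(ii)] If step $s+k+1$ also lies in the cycle, then $\|z_{k+1}\|_\infty\le27\kappa r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde z_i$ be the coordinate of $\tilde x_{s+i}$. Then $z_1=\tilde z_1$. For $i\ge2$ put $d_i=\tilde z_i-z_{i-2}$. The line $\tilde z_i+td_i$ and the line used in~\eqref{eq:method} parametrize the same segment of rays in the positive cone. Hence $z_i=\tilde z_i+t_id_i$ with $\varphi'(z_i)d_i=0$, and $\varphi\le\varphi(\tilde z_i)$ on the segment from $\tilde z_i$ to $z_i$.

By~\eqref{eq:taylor}, \eqref{eq:step} and $\varphi(z_i)\le\varphi(\tilde z_i)$, both $|\tilde z_i|^2$ and $\nu_i$ are at most $(\vartheta^2+O(\kappa r))\nu_{i-1}$. For small $c_0$ we therefore have
\begin{equation}\label{eq:decay}
|\tilde z_i|^2\le\Big(1-\frac1{2\kappa}\Big)\nu_{i-1}\quad(1\le i\le k+1),\qquad\nu_i\le\Big(1-\frac1{2\kappa}\Big)\nu_{i-1}\quad(1\le i\le k).
\end{equation}
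This is the required bound on $\Delta_i$. It also implies $|z_{i-2}|/(2\kappa)\le|d_i|\le2|z_{i-2}|$ for $2\le i\le k+1$.

(i) For $2\le i\le k$, stationarity and~\eqref{eq:taylor} give $|\ip{z_i}{d_i}|\le3\kappa r|z_i||d_i|$. Also $|t_id_i|\le2|z_{i-1}|$. Using $\tilde z_i=z_i-t_id_i$, $z_{i-2}=\tilde z_i-d_i$ and~\eqref{eq:step}, we find
\begin{equation}\label{eq:inner}
\ip{z_i}{Bz_{i-1}}=\nu_i+O(\kappa r|z_i||z_{i-1}|),\qquad\ip{z_i}{z_{i-2}}=\nu_i+O(\kappa r|z_i||z_{i-2}|).
\end{equation}
The first relation holds for $i=1$ as well, and the bound on $f_0$ is~\eqref{eq:step}.

Let $0<i<k$. By collinearity, $\tilde z_{i+1}=z_{i+1}+\beta(z_{i-1}-z_{i+1})$ for some $\beta$, and~\eqref{eq:decay} shows that $|\beta|\le4\kappa$. Take the inner product of this identity with $z_{i-1}$. By~\eqref{eq:step}, \eqref{eq:inner} and the self-adjointness of $B$,
\[
\nu_i=\nu_{i+1}+\beta(\nu_{i-1}-\nu_{i+1})+O(\kappa^2r|z_i||z_{i-1}|).
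\]
Since $\nu_{i-1}-\nu_{i+1}\ge\nu_{i-1}/(2\kappa)$, it follows that $\beta=1-\alpha_i+O(\kappa^3r|z_i|/|z_{i-1}|)$. Hence
\[
f_i=(Bz_i-\tilde z_{i+1})+(\beta-1+\alpha_i)(z_{i-1}-z_{i+1})
\]
has norm $O(\kappa^3r|z_i|)$.

(ii) For $k=0$ this is~\eqref{eq:step}. For $k\ge1$ and $|t|\le6\kappa$, the vector $z(t)=\tilde z_{k+1}+td_{k+1}$ satisfies $\|z(t)\|_\infty\le3r+24\kappa r\le27\kappa r$. At $t=\pm6\kappa$ we have $|z(t)|\ge2|z_{k-1}|\ge2|\tilde z_{k+1}|$. For small $c_0$, \eqref{eq:taylor} then gives $\varphi(z(t))>\varphi(\tilde z_{k+1})$. The line search therefore stops at some $|t|<6\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
The sequence $\phi_k$ is nonincreasing and $\|q\|\ge1$. So there is nothing to prove unless $C\kappa^4\Gamma_j\sqrt{D_s}<1$. With $C$ large, we may thus assume that $r=18\Gamma_j\sqrt{D_s}$ is at most $c_0\kappa^{-3}$.

We claim that $\|z_i\|_\infty\le r$ for $0\le i\le2j$. If $\Gamma_j=\kappa/\mu$, this follows from Lemma~\ref{lem:global}(iii) with $x=x_{s-1}$. Otherwise we use $x_s=S(x_{s-1})$. Lemma~\ref{lem:global}(i) and~(ii) give $\|z_0\|_\infty\le3\eta^2\sqrt{D_s}$, and the claim follows by induction from Lemma~\ref{lem:local}(ii).

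By Lemma~\ref{lem:local}(i) we can apply Lemma~\ref{lem:cg} with $k=2j$ and $p(t)=q(t^2)$. Here $|p(B)z_0|^2\le\max_{i\ge1}q(\sigma_i^2)^2\,\nu_0$. Passing from $\nu_{2j}/\nu_0$ to $\phi_{s+2j}/\phi_s$ by~\eqref{eq:taylor} costs a factor of at most $3/2$.
\end{proof}

We now combine the cycles to obtain the global rate.

\begin{theorem}\label{thm:upper}
Let $\Lambda(K)\le\Lambda$ with $0<\Lambda<1$, and let $\lambda=\Lambda^2/(1-\Lambda^2)$. For every starting point, $\phi_k\le\Lambda^{2k-2}\log\eta$ for all $k\ge1$, and
\[
\phi_k\le(C\lambda/k)^k\qquad\text{for all }k\ge k_0(\Lambda),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The first bound follows from Lemma~\ref{lem:global} and $\phi_k\le\phi(\tilde x_k)$. For the second we may assume that the iteration does not stop. The constants $C_1,C_2,k_1,k_2,t_*,D_*$ below depend only on $\Lambda$. Recall that $\eta$ and $\kappa$ are bounded in terms of $\Lambda$, and that $\phi_s\le D_s/(1-\Lambda^2)$.

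\emph{A single cycle.} By Lemma~\ref{lem:trace} and the inequality of arithmetic and geometric means,
\[
\Sigma_j\coloneqq\sigma_1^2\cdots\sigma_j^2\le(6\lambda/j)^j .
\]
Take $q(t)=\prod_{i=1}^j(t-\sigma_i^2)/(1-\sigma_i^2)$. Since $\prod_{i\ge1}(1-\sigma_i^2)^{-1}\le e^{6\kappa\lambda}$, we have $\|q\|\le e^{6\kappa\lambda}$ and $\max_{i\ge1}|q(\sigma_i^2)|\le e^{6\kappa\lambda}\Sigma_j$. Theorem~\ref{thm:cycle} therefore gives, for some $C_1\ge2$,
\begin{equation}\label{eq:twoterms}
\phi_{s+2j}\le C_1\big(\Sigma_j^2+C_1^j\sqrt{D_s}\big)D_s .
\end{equation}
We claim that there is $D_*\in(0,1)$ such that, if $D_s\le D_*$,
\begin{equation}\label{eq:product}
D_s^{4/3}<\phi_{s+2j}\le2C_1\Sigma_j^2D_s\quad\text{whenever $j\ge1$ and step $s+2j+1$ lies in the cycle of $s$.}
\end{equation}
The left inequality holds because $D_s^{4/3}<D_{s+2j+1}\le\phi_{s+2j}$. Let $j_*=\lfloor\log(1/D_s)/(12\log C_1)\rfloor$. For $j\le j_*$, the second term in~\eqref{eq:twoterms} is at most $C_1D_s^{17/12}\le\frac12D_s^{4/3}$, and the right inequality follows. If step $s+2j_*+1$ were in the cycle, we would get $D_s^{1/3}<2C_1(6\lambda/j_*)^{2j_*}$. This is false for small $D_s$, since $j_*$ grows proportionally to $\log(1/D_s)$. So larger $j$ do not occur, and~\eqref{eq:product} is proved.

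It follows that, if $D_s\le D_*$, $k\ge1$, and step $s+k-1$ lies in the cycle of $s$,
\begin{equation}\label{eq:incycle}
\phi_{s+k-1}\le C_2(20\lambda/k)^kD_s .
\end{equation}
Indeed, for $k\ge\max\{9,18\lambda\}$ use~\eqref{eq:product} with $j=\lfloor k/2\rfloor-1\ge k/3$, for which $\Sigma_j^2\le(18\lambda/k)^{k-3}$. The remaining values of $k$ are covered by enlarging $C_2$.

\emph{All cycles.} Choose $k_1$ such that $C_2\,20^k\le21^k$ for $k\ge k_1$. Let
\[
\gamma=700\lambda,\qquad h(t)=t\log(t/\gamma),\qquad t_*=\max\{e\gamma,10k_1\}.
\]
Decrease $D_*$ so that $\log(1/D_*)\ge h(t_*)$. By the first bound of the theorem, $D_k\le D_*^{4/3}$ for all $k\ge k_2$. If no restart $s\le k_2$ has $D_s\le D_*$, then the restart rule produces one by step $k_2+2$. Let $s_1\le k_2+2$ be the first such restart, and let $s_2<s_3<\dots$ be the subsequent restarts.

Put $L_i=\log(1/D_{s_i})$ and $t_i=s_i-s_1+t_*$. We show by induction that $L_i\ge h(t_i)$, which holds for $i=1$. Let $k=t_{i+1}-t_i$. If $k\le t_i/10$, then
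\[
h(t_{i+1})\le\tfrac43h(t_i)\le\tfrac43L_i\le L_{i+1}.
\]
If $k>t_i/10$, then $k\ge k_1$ and $t_{i+1}<11k$. Convexity of $h$ and~\eqref{eq:incycle} give
\[
h(t_{i+1})-h(t_i)\le k\log\frac{11ek}{\gamma}\le k\log\frac{k}{21\lambda}\le L_{i+1}-L_i .
\]

Finally let $N=s_i+k$ with $1\le k\le s_{i+1}-s_i$, and put $t=t_i+k$. We use~\eqref{eq:incycle}, the bound $h(t)-h(t_i)\le k\log(et/\gamma)$, and the inequality $k\log(y/k)\le y/e$ for $y>0$. This yields
\[
\log\frac1{\phi_{N-1}}\ge h(t)-k\log\frac{20e\lambda t}{\gamma k}-\log C_2\ge h(t)-t-\log C_2 .
\]
Since $|t-N|$ is bounded in terms of $\Lambda$, the assertion follows.
\end{proof}

Next we show that this rate cannot be improved. The hard instances are random, and the proof works directly with the nonlinear equations.

\begin{theorem}\label{thm:lower}
Let $0<\Lambda<1$, $\ell\ge\ell_0(\Lambda)$ and $n=16(\ell+1)$. There are marginals $a,b\in\R^n_+$ and a probability distribution on positive $n\times n$ matrices with $\Lambda(K)\le\Lambda$ such that the following holds. Every deterministic algorithm that uses $2\ell$ products with $K$ or $K^\T$ has error greater than $(c\Lambda^2/\ell)^\ell$ with probability at least $3/4$. Here $c>0$ is an absolute constant.
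\end{theorem}

\begin{proof}
In this proof $\|\cdot\|$ is the unweighted Euclidean norm. Set
\[
N=2\ell+2=n/8,\qquad\epsilon=3^{-32},\qquad\theta=\frac{\Lambda}{144\sqrt n},\qquad\tau=\frac{\theta\epsilon^N}{32}.
\]
Fix a unit vector $w\perp\ones$, and let $\alpha=\ones+\tau w$, $a=\alpha/n$ and $b=\ones/n$. Let $G$ have independent standard Gaussian entries, let $\Pi=I-\ones\ones^\T/n$, and put
\[
K=\frac1n\ones\ones^\T+\frac{\Lambda}{4n}\Pi G\Pi .
\]
The event $\mathcal E=\{\max_{i,j}|G_{ij}|\le1\}$ has probability at least $(2/3)^{n^2}$. Our distribution is the law of $K$ conditioned on $\mathcal E$. On $\mathcal E$ the entries of $nK$ lie in $[1-\Lambda,1+\Lambda]$, so $\Lambda(K)\le\Lambda$. Moreover, $K$ is then doubly stochastic and has norm at most $1/4$ on $\ones^\perp$.

\emph{The residual.} Define
\[
\mathcal R(u,v)=\Big(Kv-\frac\alpha u,\ K^\T u-\frac\ones v\Big)\quad\text{on}\quad\mathcal B=\big\{(u,v):\|(u,v)-(\ones,\ones)\|\le\tfrac1{20},\ \ones^\T v=n\big\}.
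\]
Its zeros solve~\eqref{eq:problem} up to scaling. On $\mathcal B$, its Jacobian differs from $\left(\begin{smallmatrix}I&K\\K^\T&I\end{smallmatrix}\right)$ by a diagonal matrix of norm at most $1/4$. On $\mathcal E$, this block matrix has norm two and is bounded below by $3/4$ on the subspace $\{\ones^\T v=0\}$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:bilip}
\tfrac12\|y-y'\|\le\|\mathcal R(y)-\mathcal R(y')\|\le3\|y-y'\|\qquad\text{for }y,y'\in\mathcal B .
\end{equation}

We let the algorithm make two further products, with its two output vectors, so there are $N$ in total. We extend it in any measurable way to answers that cannot occur on $\mathcal E$. Let $V_j$ and $U_j$ be spanned by $\ones$ and the vectors multiplied by $K$ and by $K^\T$, respectively, in the first $j$ products. Since $K\ones=K^\T\ones=\ones$, we may assume that each new query is a unit vector orthogonal to the current span on its side. Let
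\[
\rho_j=\min\{\|\mathcal R(y)\|:y\in\mathcal B\cap(U_j\times V_j)\},
\]
and let $y_j=(u_j,v_j)$ be the lexicographically first minimizer. Both are determined by the first $j$ answers. The sequence $\rho_j$ is nonincreasing. Evaluating $\mathcal R$ at the points $(t\ones,\ones)$ shows that $\tau/2\le\rho_0\le\tau$.

\emph{The gain from one product.} Suppose that product $j+1$ is $Kh$. Define
\[
\mathcal S_j=KV_j+(\alpha/u_j^2)\circ U_j+U_j,\qquad d_j=\dist(Kh,\mathcal S_j).
\]
For a product with $K^\T$, use $\mathcal S_j=K^\T U_j+v_j^{-2}\circ V_j+V_j$ and argue symmetrically. The space $\mathcal S_j$ is determined by the first $j$ answers and has dimension at most $2(j+2)\le n/2$. We claim that on $\mathcal E$, if $\rho_j>0$,
\begin{equation}\label{eq:gain}
\rho_{j+1}/\rho_j\ge\min\{\tfrac12,\ d_j/6-32\tau\}.
\end{equation}
Assume that $\rho_{j+1}\le\rho_j/2$, and write $y_{j+1}=(u,v+th)$ with $u\in U_j$ and $v\in V_j$. The orthogonal projection $(u,v)$ of this point also lies in $\mathcal B$. By~\eqref{eq:bilip}, $\rho_j\le\rho_{j+1}+3|t|$, so $|t|\ge\rho_j/6$. Also by~\eqref{eq:bilip}, $\|u-u_j\|\le4\rho_j$. In the identity
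\[
\frac\alpha u=\frac{\alpha}{u_j^2}\circ(2u_j-u)+\frac{\alpha\circ(u-u_j)^2}{u\circ u_j^2},
\]
the first term lies in $\mathcal S_j$ and the second has norm at most $32\rho_j^2$. Since $\|Kv+tKh-\alpha/u\|\le\rho_{j+1}$, we get $|t|\,d_j\le\rho_{j+1}+32\rho_j^2$. This proves~\eqref{eq:gain}.

\emph{The distances are large.} Consider first the unconditioned Gaussian law. Given the first $j$ answers, the compression of $G$ to $U_j^\perp\times V_j^\perp$ is still standard Gaussian. This follows by induction on $j$, since orthogonal components of a standard Gaussian vector are independent. As $\mathcal S_j^\perp\subseteq U_j^\perp$, the conditional law of $(4nd_j/\Lambda)^2$ is chi-squared with at least $n/2$ degrees of freedom.

Put $\zeta_j=\min\{1,12\sqrt n\,d_j/\Lambda\}$. The Chernoff bound $\Pr(\chi^2_\nu\le\nu t)\le(et)^{\nu/2}$ shows that, conditionally on the past, $\zeta_j\le t$ has probability at most $t^{n/2}$ for $0<t<1$. So the conditional expectation of $\zeta_j^{-n/4}$ is at most two. By Markov's inequality, the event $\zeta_0\cdots\zeta_{N-1}<\epsilon^N$ has probability at most $2^N\epsilon^{Nn/4}=2^N3^{-n^2}$. Its probability conditioned on $\mathcal E$ is therefore at most $2^{N-n^2}\le1/4$.

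Assume now that $\mathcal E$ occurs and that $\zeta_0\cdots\zeta_{N-1}\ge\epsilon^N$. Then each $\zeta_j\ge\epsilon^N$, so $d_j/6-32\tau\ge2\theta\zeta_j-\theta\epsilon^N\ge\theta\zeta_j$. By~\eqref{eq:gain},
\begin{equation}\label{eq:rhoN}
\rho_N\ge(\theta\epsilon)^N\tau/2=\theta^{2\ell+3}\epsilon^{4\ell+4}/64 .
\end{equation}

\emph{From residual to error.} The Birkhoff--Hopf theorem gives $d_H(u^*,\ones)\le d_H(\alpha,\ones)+\Lambda d_H(v^*,\ones)$ and $d_H(v^*,\ones)\le\Lambda d_H(u^*,\ones)$. So both distances are $O(\tau/(1-\Lambda^2))$. For $\ell\ge\ell_0(\Lambda)$, the zero $y^*$ of $\mathcal R$ normalized by $\ones^\T v=n$ thus lies within $1/40$ of $(\ones,\ones)$.

Suppose that the output has error $\delta\le1/(80\sqrt n)$. Rescale its two vectors to have the same sums as those of $y^*$. The resulting point lies in $U_N\times V_N$ and within $2\sqrt n\,\delta$ of $y^*$, hence in $\mathcal B$. By~\eqref{eq:bilip}, $\rho_N\le6\sqrt n\,\delta$. Since $\theta^2$ is an absolute multiple of $\Lambda^2/(\ell+1)$, the assertion follows from~\eqref{eq:rhoN} after enlarging $\ell_0(\Lambda)$.
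\end{proof}

Theorem~\ref{thm:main} now follows. Lemma~\ref{lem:global}(ii) gives $\err(u_\ell,v_\ell)\le\eta\sqrt{2\phi_{2\ell-2}}$, so part~(a) is a consequence of Theorem~\ref{thm:upper}. Part~(b) is obtained from Theorem~\ref{thm:lower} by averaging over the random choices of the algorithm.

\section{Illustration}\label{sec:examples}

The rule uses no information about $K$ beyond the products, but by Theorem~\ref{thm:cycle} it profits from any favorable distribution of the singular values. We illustrate this analytically in three situations; no numerical experiments are reported. The second situation includes the color transfer problem in~\cite{LRSU}, where $d=3$.

\begin{corollary*}
Let $0<\delta\le1/16$. For every starting point, the number of steps after which the error of the method~\eqref{eq:method} stays below $\delta$ is bounded as follows.
\begin{enumerate}
\item[(a)] Counted from any restart $s$ with $D_s\le(\mu/\kappa)^{C}$, it is at most $C\sqrt\kappa\,\log(1/\delta)$. Here $C$ is an absolute constant.
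\item[(b)] Let $K_{ij}=\exp(-\|X_i-Y_j\|^2/\varepsilon)$ for points $X_i,Y_j$ in a Euclidean ball of radius $R$ in $\R^d$. Then it is $O\big((\log(1/\delta))^{d/(d+1)}\big)$, with a constant depending only on $d$ and $R^2/\varepsilon$.
\item[(c)] If $\Lambda(K)\le\Lambda<1$, then it is $O(\rank(K)\log\log(1/\delta))$, with a constant depending only on $\Lambda$.
\end{enumerate}
\end{corollary*}

\begin{proof}
In each case we bound the length of a cycle in terms of $L=\log(1/D_s)$. We then use that $L$ grows by a factor of at least $4/3$ from one restart to the next.

(a) We may assume $\vartheta>0$. Let $q(t)=T_{2j}(\sqrt t/\vartheta)/T_{2j}(1/\vartheta)$, where $T_{2j}$ is the Chebyshev polynomial. Then $\|q\|=1$ and
\[
\max_{i\ge1}|q(\sigma_i^2)|\le2(\rho^{\rm opt})^j\le2e^{-2j/\sqrt\kappa}.
\]
Take $j=\lceil\sqrt\kappa L\rceil$. If step $s+2j$ lies in the cycle, then Theorem~\ref{thm:cycle} and Lemma~\ref{lem:global}(iii) give
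\[
\phi_{s+2j}=O\big(D_s^4+\kappa^5j^5\sqrt{D_s}/\mu\big)\,\kappa D_s/\mu .
\]
Since $\mu\le1/2$, this is at most $D_s^{4/3}$ when $C$ is large. So the cycle has at most $2j+1$ steps. By Lemma~\ref{lem:global}(iii), all iterates from step $s$ on have Hilbert error at most $D_s^{1/4}$. It remains to sum the lengths of the cycles with $L\le4\log(1/\delta)$, which are dominated by a geometric series.

For (b) and (c), recall that the first restart with $D_s\le D_*$ occurs after a number of steps bounded in terms of $\Lambda$. By Lemma~\ref{lem:global}(i) and~(ii), only the cycles with $L\le2\log(1/\delta)+\log(2\eta^3)$ have to be counted.

(b) Center the ball at the origin and put $\beta=2R^2/\varepsilon$. The matrix $K$ is a diagonal scaling of $(\exp(2X_i^\T Y_j/\varepsilon))_{ij}$, so $\eta\le e^{4\beta}$. Truncating the exponential series below degree $p$ gives a matrix of rank at most $p^d$, with entrywise relative error at most $e^{2\beta}\beta^p/p!$. This relative error is unchanged by diagonal scaling. As the positive matrix $\diag(a)^{-1/2}P_*\diag(b)^{-1/2}$ has norm one, we get $\sigma_{p^d}\le e^{2\beta}\beta^p/p!$. Hence $\sigma_i=O(\exp(-i^{1/d}))$ and $\log\Sigma_j^{-2}\ge2j^{1+1/d}-O(j)$. By~\eqref{eq:product}, a cycle has $O(L^{d/(d+1)})$ steps, and we sum as before.

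(c) For $j=\rank(K)$ we have $\Sigma_j=0$. By~\eqref{eq:product}, a cycle with $D_s\le D_*$ has at most $2\rank(K)+1$ steps. The number of cycles to be counted is $O(\log\log(1/\delta))$.
\end{proof}

\end{document}
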